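# How large must a representative instance be? Sampling the adjustability gap of a dense robust linear program

Claude

*Autonomous unpublished manuscript*

**Abstract** Whether adjustability lowers the cost of a large robust linear program may be judged from a small instance of the same model. We determine when this inference is valid for dense models with box uncertainty. In these models, variables and data are bounded, sums over entities such as sites or items are scaled as averages, constraints may be violated at a linear price, and each uncertain parameter is global or belongs to one entity. The small instance consists of $k$ sampled entities. Errors are additive, with constants independent of the total number of entities. First, savings from affine or full adjustability in the sample carry over to the full instance, up to $O(\sqrt{\ln k/k})$, for any number of stages. Second, with $T$ stages of observation and fixed recourse, the sample gives the entire saving from full adjustability within $O(k^{-1/(4T)})$. Uncertain recourse adds a logarithmic factor. Third, the exponent of the required sample size must grow linearly with $T$. There are models, with parameters polynomial in $h$ and $T$, in which adjustability halves the cost but saves nothing on any $h^{T-2}$ entities. Finally, the saving from affine adjustability can remain hidden until a constant fraction of all entities is sampled.

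**Keywords** Adjustable robust counterpart · Affinely adjustable robust counterpart · Multi-stage robust optimization · Sample complexity · Box uncertainty sets

## 1 Introduction

The robust counterpart (RC) of an uncertain linear program fixes every decision in advance. The adjustable robust counterpart (ARC) of Ben-Tal et al (2004) lets decisions respond to observed parameters, and the affinely adjustable robust counterpart (AARC) requires the responses to be affine. The optimal costs satisfy $Z_{ARC}\le Z_{AARC}\le Z_{RC}$. Both adjustable formulations are expensive to solve, so a modeler would like to know beforehand the gaps

$$\Delta_{AARC}=Z_{RC}-Z_{AARC},\qquad \Delta_{ARC}=Z_{RC}-Z_{ARC}.$$

Ben-Tal et al (2004) and Marandi and den Hertog (2018) gave conditions for $\Delta_{ARC}=0$. Bertsimas and Goyal (2010) and Bertsimas et al (2015) bounded the loss of static solutions under sign restrictions. Wei and Zhang (2024) characterized a zero gap for polyhedral uncertainty and verified it by mixed-integer programs built from the whole instance.

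Haddad-Sisakht and Ryan (2018) took a different route. They derived a numerical condition for $\Delta_{AARC}>0$ and proposed to check it on a small representative instance of the model. This proposal leaves open how the gap of a small instance is related to that of a large one. The relation is not evident. Removing customers changes the decisions, the constraints and the uncertainty set together, and in a small instance both the planner and the worst case can exploit accidental features of the data.

We answer this question for the dense models defined in Section 2. Let $K$ measure the magnitude of the coefficients, $L$ the number of uncertain parameters per entity, and $T$ the number of stages of observation. For a fixed number of indices per term and additive accuracy $\varepsilon$, the results are as follows.

1. A saving found on about $(K/\varepsilon)^2$ sampled entities, up to a logarithmic factor, is available in the full instance (Theorem 1).
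2. With fixed recourse, $O(K\sqrt{TL}/\varepsilon)^{4T}$ sampled entities determine $\Delta_{ARC}$, however large the instance is (Theorem 2).
3. An exponent linear in $T$ is necessary, even if the entities are chosen deliberately (Theorem 3).
4. No sample size independent of the instance makes the sampled AARC reproduce $\Delta_{AARC}$ (Theorem 4).

Thus small instances reproduce the value of the intractable ARC, while for the tractable AARC they give only a one-sided test.

Section 2 defines the models. Section 3 compares the results with earlier sampling theorems and proves them. Applications follow in Section 4 and open questions in Section 5.

## 2 Preliminaries

Let $N$ be a set of $n$ entities, with $0\notin N$. Write $[k]=\{1,\dots,k\}$, and let $\operatorname{avg}$ denote a uniform average.

A scenario $\xi$ consists of a global vector $\xi(0)$ and a vector $\xi(i)$ for every $i\in N$, each ranging freely over $[-1,1]^L$. The $L$ coordinates are divided into $T$ blocks. The blocks $\xi_t(\cdot)$ are revealed at stage $t$. The usual two-stage problem has $T=1$.

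Fix $d\ge1$. The decision variables form finitely many families. Family $\alpha$ has $d_\alpha\le d$ indices, a stage $t_\alpha\in\{0,\dots,T\}$, and variables $z_\alpha(c)\in[0,1]$ for $c\in N^{d_\alpha}$.

The rows form families $j=0,\dots,m$ with $d_j\le d$ indices. Row $0$ is the objective and has $d_0=0$. For $e\in N^{d_j}$, let

$$g_j(e)=\operatorname*{avg}_{u\in N^d:\ (u_1,\dots,u_{d_j})=e}\ \sum_{s\in S_j}a_s(u)\,\theta_s(u)\,z_s(u). \tag{1}$$

Each term $s$ in the finite set $S_j$ has three factors:

- $a_s:N^d\to\mathbb R$ is an arbitrary table of data.
- $\theta_s(u)$ is either $1$ or a specified coordinate of a specified one of $\xi(0),\xi(u_1),\dots,\xi(u_d)$.
- $z_s(u)$ is either $1$ or $z_\alpha(u_P)$, for a specified family $\alpha$ and tuple $P$ of $d_\alpha$ distinct positions in $[d]$.

**Definition 1** A *dense instance* $I$ is the problem

$$\min\Big\{\sup_\xi\Big(g_0+\sum_{j=1}^m\operatorname*{avg}_e\sigma_j(e)\Big):\ g_j(e)\le\sigma_j(e),\ \ \sigma_j(e)\ge0,\ \ 0\le z\le1\quad\forall j\ge1,\ e,\ \xi\Big\}. \tag{2}$$

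The shortage variables $\sigma$ have stage $T$. In the ARC, a variable of stage $t$ is any function of $\xi_{\le t}$. In the AARC it is an affine function of $\xi_{\le t}$, and in the RC it is constant. The recourse is *fixed* if $\theta_s=1$ whenever $z_s$ is a variable of positive stage.

Shortage prices are absorbed into the tables. Put

$$A_s=\max_u|a_s(u)|,\qquad K_j=\sum_{s\in S_j}A_s,\qquad K=\sum_{j=0}^mK_j.$$

All three optimal values are attained, by compactness, and lie in $[-K,K]$. No sign, symmetry or distributional assumption is placed on the data.

**Definition 2** For $v\in N^k$, the *sub-instance* $I_v$ has entities $[k]$ and tables $a_s^v(p)=a_s(v_{p_1},\dots,v_{p_d})$, $p\in[k]^d$. In a *sample*, $v_1,\dots,v_k$ are independent and uniform on $N$.

*Remark 1* Restrictions of the kind in Definition 1 are needed for sampling to work. With hard constraints, one entity can determine the optimum, as in $\min\{x:x\ge b(i)\ \forall i\}$. With unbounded variables, a transportation plan can concentrate on one cheap perfect matching, which a small sample misses.

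In the sampling bounds we assume $2\le k\le n$. The letter $C$ denotes constants that depend only on $d$. By enlarging $C$, we may assume $k\ge2d^2$ when proving upper bounds. We use Shannon entropy $H$ in natural units, its chain rule, and Pinsker's inequality $\|P-P'\|_1^2\le2\,\mathrm{KL}(P\|P')$.

For $\Gamma\subset[-1,1]$, let $Z^\Gamma$ be the ARC value when all coordinates of $\xi$ are restricted to $\Gamma$.

**Lemma 1**

(a) *For each of the three formulations, $\Pr\{|Z(I_v)-\mathbb EZ(I_v)|\ge\varepsilon\}\le2\exp(-k\varepsilon^2/(2d^2K^2))$.*

(b) *With fixed recourse, $Z_{ARC}=Z^{\{-1,1\}}$. In general, $Z_{ARC}\le Z^\Gamma+K/k$ when $\Gamma$ consists of the multiples of $1/k$ in $[-1,1]$.*

*Proof* (a) Changing one entry of $v$ changes the tables on at most a fraction $d/k$ of the tuples. A policy remains feasible if we add to $\sigma_j(e)$ the constant $2K_j$ times the fraction of changed tuples among those extending $e$. Hence $Z(I_v)$ changes by at most $2dK/k$. Apply the bounded differences inequality (McDiarmid, 1989).

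(b) Round the coordinates of $\xi$ independently to signs with mean $\xi$, and average a vertex policy over this rounding. The result is nonanticipative. With fixed recourse, the rows are jointly affine in $\xi$ and the adjustable variables, so feasibility and the cost bound are preserved. In general, round each coordinate to $\Gamma$, apply a grid policy, and add $K_j/k$ to $\sigma_j$. □

By part (a), the bounds on expectations below also control a single sample with high probability.

**Lemma 2** *Let $X\in[0,1]$ be a function of finitely many independent random variables $U_i$. Let $B$ be an independent random index set with $\Pr\{i\in B\}\le\delta$ for every $i$. Then $\mathbb E\,|\mathbb E[X\mid B,U_B]-\mathbb EX|\le\sqrt\delta$.*

*Proof* In the orthogonal decomposition $X=\sum_SX_S$ of Efron and Stein (1981), we have $\mathbb E[X\mid B,U_B]=\sum_{S\subseteq B}X_S$. The mean square of the difference is therefore $\sum_{S\ne\emptyset}\Pr\{S\subseteq B\}\,\mathbb EX_S^2\le\delta$. □

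## 3 Conditions under which a sample is representative

Sampling entities differs from sampling scenarios (Calafiore and Campi, 2005), which retains the full decision vector. The closest results come from property testing, beginning with Goldreich et al (1998), and are summarized in Table 1. In addition, Barak et al (2011) studied samples of convex relaxations, and Levin and Chandrasekaran (2025) compared polynomial optimization problems across dimensions.

**Table 1** Sample sizes for additive accuracy $\varepsilon$, with other parameters fixed

| Paper | Quantity estimated | Sample size |
|---|---|---|
| Alon et al (2003); Rudelson and Vershynin (2007) | Maximum cut | $O(\varepsilon^{-4})$, with logarithms in the former |
| Lovász and Vesztergombi (2013); Karpinski and Markó (2015) | Maximum of a testable parameter over colorings | Finite; iterated exponential in the latter |
| Carenini and Seth (2026) | Distance to a testable graph property | Polynomial in $1/\varepsilon$ and the tester's complexity |
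| This paper | $Z_{RC}$ | $O(\varepsilon^{-2})$ |
| This paper | $Z_{ARC}$, fixed recourse, $T$ stages | $O(\varepsilon^{-4T})$ |

The earlier results in the table concern one layer of optimization. The ARC has $2T+1$ alternating layers, and a polynomial loss at each layer would give an exponent that is exponential in $T$. We instead transfer whole strategies between the two instances. The first theorem transfers the planner's strategy.

**Theorem 1** *For every dense instance, with fixed or uncertain recourse,*

$$|\mathbb EZ_{RC}(I_v)-Z_{RC}(I)|\le CK/\sqrt k,$$
$$Z_{ARC}(I)\le\mathbb EZ_{ARC}(I_v)+CK/\sqrt k,$$
$$Z_{AARC}(I)\le\mathbb EZ_{AARC}(I_v)+CK\sqrt{\ln(kL)/k}.$$

*Consequently, both gaps satisfy $\Delta(I)\ge\mathbb E\Delta(I_v)-CK\sqrt{\ln(kL)/k}$.*

*Proof* **Step 1: lifting a policy.** Fix one of the three formulations and choose an optimal policy $(z^v,\sigma^v)$ for each $I_v$. Optimal policies form a convex set. By averaging over permutations of $[k]$, we may assume that the choice commutes with relabeling.

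A scenario $\xi$ of $I$ induces a scenario $\xi^v$ of $I_v$, with $\xi^v(0)=\xi(0)$ and $\xi^v(p)=\xi(v_p)$. Define

$$\bar z_\alpha(c;\xi)=\mathbb E\big[z^v_\alpha(1,\dots,d_\alpha;\xi^v)\ \big|\ v_{[d_\alpha]}=c\big], \tag{3}$$

and define $\bar\sigma_j(e;\xi)$ in the same way. This averaging preserves bounds and nonanticipativity, and it keeps constant rules constant and affine rules affine.

For a term with $z_s(u)=z_\alpha(u_P)$, put

$$\epsilon_s(u;\xi)=\big|\mathbb E[z_\alpha^v(P;\xi^v)\mid v_{[d]}=u]-\bar z_\alpha(u_P;\xi)\big|.$$

For other terms put $\epsilon_s=0$. Among the tuples of positions extending $(1,\dots,d_j)$, at most a fraction $d^2/k$ repeat a position. By symmetry, each of the others contributes the same conditional expectation as $(1,\dots,d)$. Thus the value of $g_j(e)$ at $(\bar z(\xi),\xi)$ differs from $\mathbb E[g_j^v(1,\dots,d_j)\mid v_{[d_j]}=e]$ by at most

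$$\rho_j(e;\xi)=\sum_{s\in S_j}A_s\Big(\frac{2d^2}{k}+\operatorname*{avg}_{u\text{ extending }e}\epsilon_s(u;\xi)\Big).$$

It follows that $(\bar z,\bar\sigma+\rho)$ is feasible. For the RC and AARC, replace $\epsilon_s(u;\xi)$ by its supremum $\epsilon_s^*(u)$ over $\xi$, so that $\rho$ is constant.

An optimal policy has total shortage cost at most $2K$ in every scenario. Since shortages are nonnegative, averaging only over rows with distinct positions raises this total by at most $4d^2K/k$. The cost of the lifted policy at $\xi$ is therefore at most

$$\mathbb EZ(I_v)+CK/k+\sum_sA_s\operatorname*{avg}_u\epsilon_s(u;\xi), \tag{4}$$

with $\epsilon_s^*$ in place of $\epsilon_s$ for the RC and AARC.

**Step 2: the error of lifting.** Let $X(\xi)=z_\alpha^v(P;\xi^v)$. Then $\mathbb E[X(\xi)\mid v_P]=\bar z_\alpha(v_P;\xi)$, so we may assume $|P|<d$. Call a set of $d-|P|$ positions outside $P$ a block. By symmetry, every block gives the same mean error as $[d]\setminus P$.

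Condition on $v_P$ and apply Lemma 2 to a uniformly random block. This gives $\operatorname{avg}_u\epsilon_s(u;\xi)\le\sqrt{d/k}$ for each $\xi$. That suffices for the ARC, and also for the RC, where $X$ does not depend on $\xi$.

For the AARC we need the supremum over $\xi$ inside the average. An affine rule with values in $[0,1]$ on the box has coefficients, including its constant, whose absolute values sum to at most one. Given $v$, let $W$ select a coefficient with probability equal to its absolute value, and record its index and sign. With the remaining probability, $W$ is blank. Then $H(W)\le\ln(2L(k+1)+2)$.

If $W$ selects a perturbation of an entity, let $p(W)$ be the position of that entity. Put $Q=(W,v_P,v_{p(W)})$, omitting the last entry when it is undefined. Then $X(\xi)=\mathbb E[f_\xi(Q)\mid v]$ for a function with $|f_\xi|\le1$. Hence, for every block $B$,

$$\operatorname*{avg}_u\epsilon_s^*(u)\le\|\operatorname{law}(Q,v_B)-\operatorname{law}(Q)\otimes\operatorname{law}(v_B)\|_1. \tag{5}$$

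Take $b=\lfloor k/d\rfloor$ disjoint blocks. Given $W=w$, at most one contains $p(w)$. Summing over the others, subadditivity of entropy gives

$$\sum_B\big(|B|\ln n-H(v_B\mid v_P,v_{p(w)},W=w)\big)\le k\ln n-H(v\mid W=w)\le\ln\frac1{\Pr\{W=w\}}.$$

The last inequality holds because $\Pr\{v\mid w\}\le n^{-k}/\Pr\{w\}$. Each summand is the expected divergence of the conditional law of $v_B$ from the uniform law. Averaging (5) over the blocks, and using the inequalities of Pinsker and Jensen, we obtain

$$\operatorname*{avg}_u\epsilon_s^*(u)\le2/b+\sqrt{2H(W)/b}.$$

Together with (4), this proves all three upper bounds on the values of $I$.

**Step 3: restricting a static solution.** Let $z$ be optimal for the RC of $I$, and use $z_\alpha(v_p)$ as the value of variable $p\in[k]^{d_\alpha}$ in $I_v$. The static cost is $\mu_0+\sum_{j\ge1}\operatorname{avg}_e\mu_j(e)^+$, where $\mu_j(e)=\max_\xi g_j(e)$. Define $\mu_j^v$ similarly. Rows with repeated positions or repeated entities have expected weight at most $2d^2/k$. It therefore suffices to condition on $v_{[d_j]}=e$, with distinct entries, and prove

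$$\mathbb E\big(\mu_j^v(1,\dots,d_j)-\mu_j(e)\big)^+\le CK_j/\sqrt k. \tag{6}$$

Let $S''\subseteq S_j$ contain the terms in which $\theta_s$ is a coordinate $\xi^s(u_l)$ with $l>d_j$, and let $S'$ contain the others. Then

$$g_j(e)=\sum_{s\in S'}F_s\theta_s+\operatorname*{avg}_{i\in N}\sum_{s\in S''}F_s(i)\,\xi^s(i).$$

Here $F_s$ is the mean of $a_sz_s$ over the tuples extending $e$, and $F_s(i)$ is that mean with $u_l=i$ also fixed. Let $\mu'$ be the maximum of the first sum, and $\mu''(i)$ that of the inner second sum. The two parts share at most $d$ entities, so

$$\mu_j(e)\ge\mu'+\operatorname*{avg}_i\mu''(i)-2dK_j/n.$$

The same decomposition in $I_v$ gives

$$\mu_j^v(1,\dots,d_j)\le\mu'+\operatorname*{avg}_{p\in[k]}\mu''(v_p)+\sum_{S'}|F_s^v-F_s|+\sum_{S''}\operatorname*{avg}_{p\in[k]}|F_s^v(p)-F_s(v_p)|.$$

Consider any of these sample means, conditioning also on $v_p$ in the case of $F_s^v(p)$. All but a fraction $C/k$ of its summands have the corresponding population mean, and all but a fraction $C/k$ of the pairs of summands are independent. Its root mean square error is thus at most $C/\sqrt k$ times the bound on its summands. This proves (6). □

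*Example 1* The margin of order $k^{-1/2}$ is necessary. Let half of the entities have $a(i)=1$ and half have $a(i)=-1$, and put $\bar a=\operatorname{avg}_ia(i)$. With $L=T=1$, minimize $\sigma_++\sigma_-$ subject to $\pm\bar a\,\xi(0)\le\sigma_\pm$ and $\sigma_\pm\ge0$. Then $Z_{RC}=2|\bar a|$. The rules $\sigma_\pm=(|\bar a|\pm\bar a\,\xi(0))/2$ attain $Z_{AARC}=Z_{ARC}=|\bar a|$. The full instance has no gap, but the expected gap of a sample has order $k^{-1/2}$.

We next transfer the worst case from the sample to the full instance. The proof conditions on a few coordinates to make the others nearly independent, as in Montanari (2008), Raghavendra and Tan (2012) and Brandão and Harrow (2017). The additional difficulty is that the transferred scenario must not disclose its own future. This resembles the compatibility condition of mean field games (Carmona et al, 2016). We meet it by watching fewer entities at each successive stage.

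**Theorem 2** *Let $I$ be a dense instance. Put $\Lambda=L\ln2$ if the recourse is fixed, and $\Lambda=L\ln(2k+1)$ otherwise. Then*

$$|\mathbb EZ_{ARC}(I_v)-Z_{ARC}(I)|\le CK\sqrt{T\Lambda}\;k^{-1/(4T)}.$$

*A bound of the same form holds for $|\mathbb E\Delta_{ARC}(I_v)-\Delta_{ARC}(I)|$ and for the suboptimality in $I$ of the lifted ARC policy (3).*

*Proof* Take $\Gamma$ as in Lemma 1(b), so that $\Lambda=L\ln|\Gamma|$. Let $R=\lfloor(k/(4d))^{1/(2T)}\rfloor$. If $R<2$, the claim follows from Theorem 1 and $|Z|\le K$. Otherwise, by Theorem 1 and Lemma 1(b), it suffices to prove

$$\mathbb EZ^\Gamma(I_v)\le Z_{ARC}(I)+CK\sqrt{T\Lambda/R}. \tag{7}$$

**Step 1: a random worst case for the sample.** At a given scenario and decision $z$, the least cost in $I_v$ is the maximum over $\lambda_j(e)\in\{0,1\}$ of

$$\mathcal L(z,\xi,\lambda)=g_0^v+\sum_{j\ge1}\operatorname*{avg}_e\lambda_j(e)g_j^v(e).$$

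There are finitely many pairs $(\xi,\lambda)$, and the nonanticipative policies form a polytope. By the minimax theorem, there is a random pair $(\xi,\lambda)$ such that

$$\mathbb E[\mathcal L(z(\xi),\xi,\lambda)\mid v]\ge Z^\Gamma(I_v)\quad\text{for every nonanticipative }z. \tag{8}$$

A uniformly random relabeling preserves (8). We may therefore assume that the law of $(v,\xi,\lambda)$ is invariant under permutations of $[k]$.

Write $D=[d]$, and let $w_t(p)=(v_p,\xi_{\le t}(p))$ be the history of position $p$. Put $R_t=R^{2(T-t)+1}$. Choose $b_t$ uniformly from $\{0,\dots,R_t-1\}$, independently for $t\in[T]$ and independently of everything else. Choose disjoint sets $V_t\subset[k]\setminus D$ of sizes $b_t$, with union $V$. Since $|V|<2R_1$ and $k\ge4dR^{2T}$, there is room for all the additional positions used below. We work with fixed sizes and average over them at the end.

Define the *record* at stage $t$ by

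$$Y_t=\Big(\xi_{\le t}(0),\ \big(w_{\min(t,r)}(V_r)\big)_{r\in[T]}\Big).$$

Thus the positions in $V_r$ are watched only through stage $r$.

**Step 2: a scenario for the full instance.** Let $\kappa_t$ be the conditional law of $\xi_t(1)$ given $(Y_t,w_{t-1}(1))$, defined arbitrarily at conditions of probability zero. Draw $Y_T$ from its law, and read $\tilde\xi(0)$ from it. Independently for each $i\in N$, generate successively

$$\tilde\xi_t(i)\sim\kappa_t(\,\cdot\mid Y_t,\tilde w_{t-1}(i)),\qquad\tilde w_t(i)=(i,\tilde\xi_{\le t}(i)). \tag{9}$$

Let $\mathsf P$ be the law of $(Y_T,w_T(D))$. Let $\tilde{\mathsf P}$ be the law obtained by drawing $Y_T$, drawing $d$ independent uniform entities, and running (9) independently for each draw. We claim that, on average over the sizes,

$$\mathrm{KL}(\mathsf P\|\tilde{\mathsf P})\le CT\Lambda/R. \tag{10}$$

Write $h_t(b_t)=H(\xi_t(1)\mid Y_t,w_{t-1}(1))$, with the other sizes held fixed. This is a nonincreasing function with values in $[0,\Lambda]$. The chain rule gives

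$$\mathrm{KL}(\mathsf P\|\tilde{\mathsf P})=\big(d\ln n-H(v_D\mid Y_T)\big)+\sum_{t=1}^T\Big(d\,h_t(b_t)-H(\xi_t(D)\mid Y_T,w_{t-1}(D))\Big). \tag{11}$$

The first term is the mutual information of $v_D$ and $Y_T$. Take $R^{2T}$ disjoint sets of $d$ positions outside $V$. Their entities are independent of each other and of $v_V$. Their mutual informations with $Y_T$ are equal and sum to at most $H(Y_T\mid v_V)\le2\Lambda R_1$. Hence the first term is at most $2\Lambda/R$.

For term $t$, let $B$ be the union of $M_t=R_t/R$ disjoint sets of $d$ positions outside $V$. For $t<T$ we have

$$H(Y_T\mid Y_t)\le\Lambda\Big(1+\sum_{r>t}b_r\Big)\le2\Lambda R_{t+1}=2\Lambda M_t/R,$$

and for $t=T$ the left side is zero. Symmetry and subadditivity give

$$\begin{aligned}
M_t\,H(\xi_t(D)\mid Y_T,w_{t-1}(D))&\ge H(\xi_t(B)\mid Y_T,w_{t-1}(B))\\
&\ge H(\xi_t(B)\mid Y_t,w_{t-1}(B))-2\Lambda M_t/R\\
&\ge dM_t\,h_t(b_t+dM_t)-2\Lambda M_t/R.
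\end{aligned}$$

For the last line, apply the chain rule over $p\in B$ and condition each term on all of $w_t(B\setminus\{p\})$. This amounts to adding $dM_t-1$ positions to $V_t$.

Term $t$ of (11) is therefore at most $d\,(h_t(b_t)-h_t(b_t+dM_t))+2\Lambda/R$. By telescoping, the mean of $h_t(b_t)-h_t(b_t+dM_t)$ over $b_t$ is at most $dM_t\Lambda/R_t=d\Lambda/R$. This proves (10).

**Step 3: local multipliers.** Abbreviate $\lambda_j=\lambda_j(1,\dots,d_j)$, set $\lambda_0=\bar\lambda_0=1$, and define

$$\bar\lambda_j(Y_T,w_T([d_j]))=\mathbb E[\lambda_j\mid Y_T,w_T([d_j])].$$

Functions defined by conditioning are given arbitrary values in $[0,1]$ outside their support. The quantity $\mathbb E\bar\lambda_j^2\in[0,1]$ is nondecreasing in $b_T$. Conditioning on the remaining histories in $D$ amounts to increasing $b_T$ by $d-d_j$. Orthogonality of conditional expectations and telescoping show that, on average over $b_T$,

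$$\mathbb E\big(\mathbb E[\lambda_j\mid Y_T,w_T(D)]-\bar\lambda_j\big)^2\le d/R. \tag{12}$$

**Step 4: comparison of costs.** Let $z$ be an optimal ARC policy for $I$. For a family of stage $t$, define

$$\hat z_\alpha(Y_t,\tilde w_t(c))=\mathbb E[z_\alpha(c;\tilde\xi)\mid Y_T,\tilde w_T(c)].$$

The right side depends only on the stated arguments. Indeed, $z_\alpha$ uses only $\tilde\xi_{\le t}$. By (9), the entities are independent given $Y_T$, and the laws of their first $t$ blocks depend only on $Y_t$.

Let $\Phi_s=a_s\theta_s\hat z_s$ be term $s$ with $z$ replaced by $\hat z$. It is a function of a record and $d$ histories, and $|\Phi_s|\le A_s$. Draw $u$ uniformly from $N^d$, independently of $(Y_T,\tilde\xi)$. Write $\mathbb E'$ for expectation with all functions evaluated at $(Y_T,\tilde w_T(u))$. Since $\sigma_j(e)\ge\bar\lambda_j(Y_T,\tilde w_T(e))\,g_j(e)$,

$$Z_{ARC}(I)\ge\sum_j\sum_{s\in S_j}\mathbb E'[\bar\lambda_ja_s\theta_sz_s]\ge\sum_j\sum_{s\in S_j}\mathbb E'[\bar\lambda_j\Phi_s]-K\sqrt{d/n}.$$

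For the second inequality, condition on $Y_T$, $u_P$ and $\tilde w_T(u_P)$. Then apply Lemma 2 to the independent histories of the other entities, each of which occurs in $u$ with probability at most $d/n$.

The law of $(Y_T,\tilde w_T(u))$ agrees with $\tilde{\mathsf P}$ except when $u$ repeats an entity, which has probability at most $d^2/n$. Use (10) and Pinsker's inequality to replace this law by $\mathsf P$. Then use (12) to replace $\bar\lambda_j$ by $\lambda_j$. Averaging over the sizes, and using $n\ge R$, gives

$$Z_{ARC}(I)\ge\sum_j\sum_{s\in S_j}\mathbb E\big[\lambda_j\Phi_s(Y_T,w_T(D))\big]-CK\sqrt{T\Lambda/R}. \tag{13}$$

Finally, assigning $\hat z_\alpha(Y_{t_\alpha},w_{t_\alpha}(p))$ to each $p\in[k]^{d_\alpha}$ defines a nonanticipative policy for $I_v$. Its value of $\mathcal L$ is an average over $[k]^d$. Every tuple with distinct positions outside $V$ contributes, in expectation, the double sum in (13). The other tuples form a fraction at most $(d^2+d|V|)/k\le C/R$. By (8), the double sum is at least $\mathbb EZ^\Gamma(I_v)-CK/R$. This proves (7). □

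*Remark 2* Take $T=1$, no decision variables $z$, and rows $a_{ij}(\xi(i)-\xi(j))/2\le\sigma(i,j)$ for an adjacency matrix $a$. Then $Z_{ARC}$ is the maximum cut divided by $n^2$. Theorem 2 gives $O(\varepsilon^{-4})$ samples, which is the best bound for this special case recorded by Gishboliner and Shapira (2025).

The dependence on $T$ in Theorem 2 cannot be avoided. The following construction adapts the interactive reduction of polynomial claims of Lund et al (1992) and the tree hashing of Naor and Yung (1989).

**Theorem 3** *For all integers $h\ge2$ and $T\ge3$, there is a dense instance $I$ with $d=1$, only right-hand side uncertainty, $n\ge h^{T-2}$ and $K,L\le C(hT)^5$, such that*

$$Z_{RC}(I)=1,\qquad Z_{ARC}(I)\le\tfrac12,$$

*while $Z_{RC}(I_v)=Z_{ARC}(I_v)=1$ for every $v\in N^k$ with $1\le k\le h^{T-2}$.*

*Proof* **Construction.** Put $\tau=T-2$. Let $\mathbb F$ be a field with $q=2^\beta$ elements, where $4hT\le q<8hT$. For a list $c$ over $\mathbb F$, write $c\langle\omega\rangle=\sum_lc_l\omega^{l-1}$. The entities are the lists $N=\mathbb F^{\tau+1}$.

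At a vertex of the box, a group of $\beta$ signs encodes a *symbol* of $\mathbb F$. A symbol can also encode a member of $[h]$ through a fixed surjection. The symbols are revealed as follows.

- At stage 1, each entity receives a name $\nu\in[h]^\tau$.
- At stage $r+2$, for $0\le r\le\tau$, a global challenge $\omega_r$ is revealed.
- Each entity receives a symbol $s_0$ at stage 2. For $r\in[\tau]$, it receives a list $c_r\in\mathbb F^h$ at stage $r+1$ and symbols $p_{r,1},\dots,p_{r,h}$ at stage $r+2$.
- A global target $s^*$ is revealed at stage $T$.

Write $p_{r,0}=0$ and $s_r=p_{r,h}$ for $r\ge1$. Entity $i$ is subject to the following $J=2\tau h+2$ checks, where $r\in[\tau]$ and $l\in[h]$:

$$s_0=i\langle\omega_0\rangle,\qquad\nu_r=l\Rightarrow c_{r,l}=s_{r-1},\qquad p_{r,l}=p_{r,l-1}+c_{r,l}\,\omega_r^{l-1},\qquad s_\tau=s^*.$$

In particular, an entity that passes all checks has $s_r=c_r\langle\omega_r\rangle$ for $r\ge1$.

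The decision variables are $x$, of stage $0$, and $y_r(a)$, of stage $r+1$, for $0\le r\le\tau$ and $a\in\mathbb F$. None has an entity index. For an assignment $\eta$ of signs to some coordinates, let $\operatorname{dist}(\eta)=\sum_b(1-\eta_b\xi_b)/2$. This function is affine and nonnegative, and it is the Hamming distance at a vertex.

For each entity, each check and each satisfying assignment $\eta$ of the symbols in that check, include the row

$$x-\operatorname{dist}(\eta)\le\sigma.$$

For each $r$ and $a$, include the global row $y_r(a)-\operatorname{dist}(\omega_r=a)\le\sigma$. Every row has its own shortage variable. Set

$$g_0=1-Jx-\sum_r\operatorname*{avg}_ay_r(a).$$

Each check involves at most four symbols and has between $1$ and $q^3$ satisfying assignments, the same number for all entities. Each row family contributes at most $1+4\beta$ to $K$, and there are $O(hT)$ symbols per entity. This gives the bounds on $K$ and $L$.

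At a vertex, the cost with least shortages is

$$1-x\operatorname*{avg}_i(\text{number of checks failed by }i)+\sum_{r=0}^\tau\Big(y_r(\omega_r)-\operatorname*{avg}_ay_r(a)\Big). \tag{14}$$

**Static cost.** Setting all variables to zero costs $1$. Conversely, each distance vanishes in some scenario, so static shortages cost at least $Jx+\sum_{r,a}y_r(a)$. Thus $Z_{RC}=1$ in $I$ and in every sub-instance.

**Small instances.** Let $k\le h^\tau$, and give the $k$ positions distinct names. Regard $[h]^\tau$ as the leaves of a tree whose nodes at level $r$ are the suffixes $(\nu_{r+1},\dots,\nu_\tau)$. Draw the challenges independently and uniformly.

Give the leaf of position $p$ the value $v_p\langle\omega_0\rangle$, and give unused leaves the value $0$. At a node of level $r\ge1$, let $c$ list the values of its $h$ children, and give the node the value $c\langle\omega_r\rangle$. Each entity receives its leaf value as $s_0$, the lists of its ancestors, and the correct partial sums. Let $s^*$ be the value of the root.

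Every check is then passed. Everything revealed through stage $r+1$ is independent of $\omega_r$, so (14) has expectation $1$ under every policy. Hence $Z_{ARC}(I_v)=1$.

**The full instance.** Consider an auxiliary game in which the challenges are independent and uniform. An opponent chooses all other symbols, stage by stage, after seeing the challenge of that stage. The payoff is the fraction $\phi$ of entities that pass all checks. We show that $\mathbb E\phi\le1/2$.

Fix a deterministic strategy, and hence the names. Independently of the challenges, draw $i$ uniformly from $N$, and draw $i'$ uniformly among the entities with the same name as $i$. By Jensen's inequality, both pass with probability at least $\mathbb E\phi^2$. Also $\Pr\{i=i'\}\le h^\tau/n\le1/q$.

Suppose that $i\ne i'$ and both pass. Since $s_\tau(i)=s_\tau(i')$, there is a first $r$ with $s_r(i)=s_r(i')$.

- If $r=0$, two distinct polynomials of degree at most $\tau$ agree at $\omega_0$. This has probability at most $\tau/q$.
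- If $r\ge1$, the lists $c_r(i)$ and $c_r(i')$ differ in position $\nu_r$, but their polynomials agree at $\omega_r$. The lists are fixed before $\omega_r$ is drawn, so this has probability at most $(h-1)/q$ for each $r$.

Therefore $\mathbb E\phi^2\le(1+\tau h)/q\le1/4$.

Let $W_t\in[0,1]$ be the value of the auxiliary game given the history through stage $t$. Let $W_{r+1}(a)$ be its value given also $\omega_r=a$. Then

$$W_1\le\tfrac12,\qquad W_{r+1}=\operatorname*{avg}_aW_{r+1}(a),\qquad W_{r+2}\le W_{r+1}(\omega_r),\qquad W_T=\phi.$$

In the robust problem, choose $x=1$ and $y_r(a)=1-W_{r+1}(a)$. This policy is nonanticipative. At every vertex, the first two terms of (14) total at most $\phi$, and the last sum is at most $\sum_r(W_{r+1}-W_{r+2})=W_1-\phi$. The cost is thus at most $1/2$. Lemma 1(b) extends this bound to the box. □

**Corollary 1** *Fix $d$. Let $k^*(M,T)$ be the least $k$ such that $|\mathbb E\Delta_{ARC}(I_v)-\Delta_{ARC}(I)|\le1/4$ for all dense instances with fixed recourse, $T$ stages, $K,L\le M$ and $n\ge k$. For integers $T\ge3$ and $M\ge(CT)^{10}$,*

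$$M^{(T-2)/10}\le k^*(M,T)\le M^{8T}.$$

*Proof* At $k=M^{8T}$, the error in Theorem 2 is at most $C\sqrt{T/M}\le1/4$. For the lower bound, take $h=\lceil M^{1/10}\rceil$ in Theorem 3. □

For affine rules, the analogue of Theorem 2 fails already with one stage of observation.

**Theorem 4** *For every power of two $n\ge2$, there is a dense instance with $d=2$, $T=L=1$, $K=11$ and only right-hand side uncertainty, for which $\Delta_{AARC}(I)=1$ but*

$$\mathbb E\Delta_{AARC}(I_v)\le k/n+C\sqrt{\ln k/k}\qquad(2\le k\le n).$$

*Proof* Let $a$ be a Hadamard matrix indexed by $N=\mathbb Z/n\mathbb Z$, whose elements we keep distinct from the global label $0$. Put $b_{ij}=a_{i,j+1}$. With adjustable variables $y(j),w(i)\in[0,1]$, let

$$r(i)=\operatorname*{avg}_j\big(b_{ij}\xi(j)-a_{ij}(2y(j)-1)\big).$$

The objective is $g_0=\operatorname{avg}_iw(i)$, and the rows are $\pm r(i)-w(i)\le\sigma_\pm(i)$.

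In $I$, the rule $2y(j)-1=\xi(j-1)$ makes every $r(i)$ vanish, so $Z_{AARC}(I)=0$. In $I$ and in every sub-instance, the static choice $y=1/2$, $w=1$ costs $1$.

Now take any feasible affine policy in one of these instances. Write $2y(j)-1=\pi_j+\sum_l\Pi_{jl}\xi(l)$, so that $\sum_l|\Pi_{jl}|\le1$. The function $w(i)+\sigma_+(i)+\sigma_-(i)$ is affine and dominates $|r(i)|$. Its value at $\xi=0$ is therefore at least $(r(i;\xi)-r(i;-\xi))/2$ for any $\xi$. Choose $\xi(l)=b_{il}$ and average over $i$. The cost at $\xi=0$ is at least

$$1-\operatorname*{avg}_j\sum_l\Pi_{jl}\gamma_{jl},\qquad\text{where }\gamma_{jl}=\operatorname*{avg}_ia_{ij}b_{il}.$$

Taking $\Pi=0$ shows that $Z_{RC}=1$. For general $\Pi$ we obtain $\Delta_{AARC}\le\operatorname{avg}_j\max_l|\gamma_{jl}|$.

Fix a position $j$ in a sample. The probability that $v_l+1=v_j$ for some $l$ is at most $k/n$. Given $v_j$ and $v_l$ with $v_l+1\ne v_j$, the summands of $\gamma_{jl}$ with $i\notin\{j,l\}$ are independent signs. They have mean zero because the columns of $a$ are orthogonal. By Hoeffding's inequality, $|\gamma_{jl}|$ then exceeds $2/k+2\sqrt{\ln k/k}$ with probability at most $2/k^2$. A union bound over $l$ completes the proof. □

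## 4 Applications

Theorem 1 and Lemma 1(a) give the small-instance test a confidence level. Solve the RC and AARC of one sample. For $0<\delta<1$, with probability at least $1-\delta$,

$$\Delta_{ARC}(I)\ \ge\ \Delta_{AARC}(I)\ \ge\ \Delta_{AARC}(I_v)-CK\sqrt{\ln(kL/\delta)/k}. \tag{15}$$

Any feasible affine policy for the sample may replace the optimal one, including a policy in which a single variable adjusts. The following examples are many-entity versions of two applications considered by Haddad-Sisakht and Ryan (2018).

*Example 2 (Inventory model)* The entities are items. Production $p_t(i)\in[0,1]$ is chosen at stage $t-1$, and demand is $\bar D_t(i)+\hat D_t(i)\xi_t(i)$. For each item and period, two rows charge for backlog and for excess stock. A shared row charges for overtime when $\operatorname{avg}_ip_t(i)$ exceeds the capacity per item.

With bounded data and prices, this model has $d=1$, $L=T$ and $K=O(T^2)$. Hence (15) certifies a saving per item to accuracy $\varepsilon$ from $O(T^4\varepsilon^{-2}\ln(T/(\varepsilon\delta)))$ items, whatever the size of the catalog.

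*Example 3 (Supply chain network)* The entities are sites. Capacity $x(i)$ is installed in advance. Each lane has capacity $\kappa/n$, and its utilization $y(i,j)$ adjusts to the demands and to a carbon tax. With shortage price $\mu$, the model is

$$g_0=\operatorname*{avg}_if_ix(i)+\kappa\operatorname*{avg}_{i,j}\,(c_{ij}+\hat c_{ij}\xi(0))\,y(i,j),$$

$$\mu\Big(\kappa\operatorname*{avg}_jy(i,j)-x(i)\Big)\le\sigma_1(i),\qquad\mu\Big(\bar D_j+\hat D_j\xi(j)-\kappa\operatorname*{avg}_iy(i,j)\Big)\le\sigma_2(j).$$

The tax makes the recourse uncertain. For data in $[0,1]$, we have $d=2$, $T=L=1$ and $K\le1+2\kappa+\mu(2\kappa+3)$.

The full AARC has order $n^3$ rule coefficients, while test (15) uses order $k^3$. By Theorem 2, the ARC of the sample estimates the entire saving per site with bias $O(K\sqrt{\ln k}\,k^{-1/4})$. By Theorem 4, a small affine saving in a sample does not in general rule out a large one in the full instance.

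## 5 Conclusion

For dense models with box uncertainty, a saving observed in a sample is reliable once it exceeds an explicit margin. The absence of a saving is weaker evidence. For full adjustability it becomes reliable at a sample size independent of the number of entities, with an exponent that necessarily grows linearly in the number of stages. For affine adjustability it can mislead until a constant fraction of the entities is included.

These are worst-case bounds, and the sample sizes in Theorem 2 are too large to serve as practical prescriptions. The best constant in the exponent of Corollary 1 remains open. So do the corresponding rates for budgeted or ellipsoidal sets, and for uncertain parameters attached to pairs of entities.

## References

Alon N, Fernandez de la Vega W, Kannan R, Karpinski M (2003) Random sampling and approximation of MAX-CSPs. Journal of Computer and System Sciences 67:212–243

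Barak B, Hardt M, Holenstein T, Steurer D (2011) Subsampling mathematical relaxations and average-case complexity. In: Proceedings of SODA

Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. Mathematical Programming 99:351–376

Bertsimas D, Goyal V (2010) On the power of robust solutions in two-stage stochastic and adaptive optimization problems. Mathematics of Operations Research 35:284–305

Bertsimas D, Goyal V, Lu BY (2015) A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. Mathematical Programming 150:281–319

Brandão FGSL, Harrow AW (2017) Quantum de Finetti theorems under local measurements with applications. Communications in Mathematical Physics 353:469–506

Calafiore G, Campi MC (2005) Uncertain convex programs: randomized solutions and confidence levels. Mathematical Programming 102:25–46

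Carenini G, Seth C (2026) Testing implies distance estimation with polynomial loss. arXiv:2611.04276

Carmona R, Delarue F, Lacker D (2016) Mean field games with common noise. Annals of Probability 44:3740–3803

Efron B, Stein C (1981) The jackknife estimate of variance. Annals of Statistics 9:586–596

Gishboliner L, Shapira A (2025) Polynomial property testing. arXiv:2508.16878

Goldreich O, Goldwasser S, Ron D (1998) Property testing and its connection to learning and approximation. Journal of the ACM 45:653–750

Haddad-Sisakht A, Ryan SM (2018) Conditions under which adjustability lowers the cost of a robust linear program. Annals of Operations Research, DOI 10.1007/s10479-018-2954-4

Karpinski M, Markó R (2015) Explicit bounds for nondeterministically testable hypergraph parameters. arXiv:1509.03046

Levin E, Chandrasekaran V (2025) Any-dimensional polynomial optimization via de Finetti theorems. arXiv:2507.15632

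Lovász L, Vesztergombi K (2013) Non-deterministic graph property testing. Combinatorics, Probability and Computing 22:749–762

Lund C, Fortnow L, Karloff H, Nisan N (1992) Algebraic methods for interactive proof systems. Journal of the ACM 39:859–868

Marandi A, den Hertog D (2018) When are static and adjustable robust optimization problems with constraint-wise uncertainty equivalent? Mathematical Programming 170:555–568

McDiarmid C (1989) On the method of bounded differences. In: Surveys in Combinatorics, Cambridge University Press, pp 148–188

Montanari A (2008) Estimating random variables from random sparse observations. European Transactions on Telecommunications 19:385–403

Naor M, Yung M (1989) Universal one-way hash functions and their cryptographic applications. In: Proceedings of STOC

Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proceedings of SODA

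Rudelson M, Vershynin R (2007) Sampling from large matrices: an approach through geometric functional analysis. Journal of the ACM 54(4), article 21

Wei N, Zhang P (2024) Adjustability in robust linear optimization. Mathematical Programming 208:581–628
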